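\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Two-Cycles of Simultaneous Best-Response Dynamics\\ in Random Potential Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ashkenazi-Golan, Mergoni Cecchelli and Plumb: in a two-player random potential game with enough actions, simultaneous best-response dynamics enter a two-cycle within $\log\varepsilon/\log(3/4)$ steps with probability at least $1-\varepsilon$. The original argument couples the dynamics to an auxiliary process and uses four lemmas. We bound the probability of a prescribed trajectory from below by one elementary integral, and sum over trajectories. The bound is explicit in the number of actions, and it is sharp enough to identify the limiting distribution of the time needed to enter the cycle.
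\end{abstract}

\section{Introduction}\label{sec:intro}

In a potential game, the incentives of all players are described by one function of the action profile \citep{monderer1996}. When the players of a finite potential game take turns to improve their actions, this function increases until they reach a \emph{Nash equilibrium} (NE). Under the \emph{simultaneous best-response dynamic} (SBRD) they all move at once, and play may cycle.

\citet{amp2025} showed that cycling is the typical outcome for two players. If the potential has independent values with a common continuous distribution and there are many actions, then SBRD is very likely to reach a cycle of length two within a bounded number of steps. Their proof reveals the potential as play unfolds. Values that have been seen before are no longer independent of the history, so they introduce a second dynamic which avoids most old actions, bound its running time, and show that the two dynamics rarely disagree. This leads to the question that we address:

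\begin{center}
\emph{Can the probability of reaching a two-cycle quickly be estimated directly?}
\end{center}

It can. The theorem asks only for a lower bound on a probability, so it is enough to list some trajectories that end in a two-cycle and to show that each is sufficiently likely. No other trajectory has to be examined.

\paragraph{Paper outline and summary of results}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:results} states the theorem, with an explicit bound for every number of actions, and the one lemma on which it rests. As a by-product, we determine the distribution of the time to reach the cycle up to an error of $14/m$, where $m$ is the number of actions. Section~\ref{sec:discussion} compares the two proofs. All proofs are in Appendix~\ref{app:theory}, and they use no result from the literature.

\paragraph{Related work}
The argument draws on work about both simultaneous and sequential updating.

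\paragraph{Simultaneous updates}
The theorem that we reprove is Theorem~3.1 of \citet{amp2025}, and theirs is the only earlier proof known to us. Like them, we use the fact that two-player SBRD consists of two interleaved sequences of alternating best responses. This fact is also familiar from the study of Cournot duopolies; see, for example, \citet{bischi2000}.

\paragraph{Sequential updates in random potential games}
A single sequence of alternating best responses is well understood. \citet{durand2016} analyse its average running time, and \citet[Theorem~4.3]{mimun2024} find the exact distribution of that time for two players. The numbers $p_i$ below are the limit of their distribution. Closest in method are \citet[Section~7]{collevecchio2024}, who compute the probability of following one prescribed path and sum over paths in order to measure basins of attraction. \citet{karelas2026} represent best responses on a bipartite graph, as we do, and estimate the number of best-response paths of each length in common-interest games. Our contribution is a product lower bound for two prescribed paths, together with the observation that this bound alone proves the theorem. The step that separates the two paths is an elementary instance of the correlation inequality of \citet{harris1960}, which we verify directly.

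\section{The setup}\label{sec:setup}

\subsection{Random Potential Games}

The two players have disjoint action sets $A_1$ and $A_2$, each of size $m$. Up to an additive constant, each player's payoff equals the potential $\Psi\colon A_1\times A_2\to\mathbb{R}$.

\begin{definition}
Given a continuous distribution function $F$, such a game is a two-player $m$-action $F$-random potential game if the $m^2$ values $\Psi(a,b)$ are independent with distribution $F$.
\end{definition}

The values $F(\Psi(a,b))$ are independent and uniform on $[0,1]$. Almost surely they are distinct and are ordered in the same way as the values $\Psi(a,b)$. Best responses depend only on this order, so we assume from now on that the values of $\Psi$ are uniform on $[0,1]$ and distinct.

\subsection{The simultaneous best-response dynamic}

From a fixed initial profile $(a^0,b^0)$, SBRD is given by
\[
a^{t+1}=\argmax_{a\in A_1}\Psi(a,b^t),\qquad b^{t+1}=\argmax_{b\in A_2}\Psi(a^t,b)\,.
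\]
The number of steps that it takes to reach a two-cycle is
\[
\tau=\min\bigl\{t\ge 0:\ (a^{t+2},b^{t+2})=(a^t,b^t)\neq(a^{t+1},b^{t+1})\bigr\}\,,
\]
with $\tau=\infty$ if there is no such $t$.

We regard the actions as the vertices of the complete bipartite graph with parts $A_1$ and $A_2$, and give the edge $ab$ the weight $\Psi(a,b)$. The best response to an action $v$ of either player, written $\beta(v)$, is the other end of the heaviest edge at $v$. By induction on $t$, the two actions played at time $t$ are
\begin{equation}\label{eq:orbits}
\{a^t,b^t\}=\{\beta^t(a^0),\,\beta^t(b^0)\}\,,
\end{equation}
where $\beta^t$ is the $t$-th iterate of $\beta$.

\section{Results}\label{sec:results}

We first state the main theorem and describe its proof. We then show that the estimate behind it is asymptotically exact.

\subsection{Convergence to a two-cycle}

The second assertion below is Theorem~3.1 of \citet{amp2025}.

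\begin{theorem}\label{thm:main}
In a two-player $m$-action $F$-random potential game, for every integer $k$ with $1\le k\le m$,
\begin{equation}\label{eq:main}
\PP(\tau<k)\;\ge\;\Bigl(1-\frac km\Bigr)^{2k}\Bigl(1-\frac1{(k+1)!}\Bigr)^{2}.
\end{equation}
Consequently, for every $\varepsilon\in(0,1)$ and all sufficiently large $m$, with probability at least $1-\varepsilon$ SBRD reaches a two-cycle within $\frac{\log\varepsilon}{\log(3/4)}$ steps.
\end{theorem}

The trajectories that we count are built from paths of the following kind. A \emph{path of length} $i\ge1$ is a sequence $(v_0,\dots,v_i)$ of distinct actions belonging alternately to the two players.

\begin{definition}
The path $(v_0,\dots,v_i)$ is \emph{greedy} if $\beta(v_{r-1})=v_r$ for $1\le r\le i$, and $\beta(v_i)=v_{i-1}$.
\end{definition}

Thus repeated best responses run along a greedy path and then alternate between its last two vertices, which form a NE. If two vertex-disjoint greedy paths start at $a^0$ and $b^0$, then SBRD ends in a two-cycle. The only probabilistic estimate that we need concerns such a pair of paths. For $i\ge1$, put
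\[
p_i=\frac{i}{(i+1)!}=\frac1{i!}-\frac1{(i+1)!}\,.
\]

\begin{lemma}\label{lem:paths}
Two fixed vertex-disjoint paths, of lengths $i$ and $j$, are both greedy with probability at least $p_ip_j/m^{i+j}$.
\end{lemma}

For $i,j\le k$, at least $(m-k)^{i+j}$ such pairs of paths start at $a^0$ and $b^0$. Adding up their probabilities gives~\eqref{eq:main}, because the sum of the $p_i$ telescopes. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{Sharpness}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. Since $\sum_{i\ge1}p_i=1$, the trajectories counted above carry almost all of the probability, and so the lower bounds also yield upper bounds.

\begin{corollary}\label{cor:law}
For all positive integers $m$ and $k$,
\[
\Bigl|\PP(\tau<k)-\Bigl(1-\frac1{(k+1)!}\Bigr)^{2}\Bigr|\le\frac{14}{m}\,.
\]
Moreover, SBRD converges to a NE with probability at most $14/m$.
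\end{corollary}

\begin{remark}\label{rem:clock}
One could instead count steps up to time $\tau+2$, when a profile is first repeated and the process of \citet{amp2025} is stopped. With that count, the second assertion of Theorem~\ref{thm:main} is true for every $\varepsilon\le27/64$ and false for every $\varepsilon\in(27/64,1)$. The proof in that paper works with the longer horizon $\log(\varepsilon/3)/\log(3/4)$. As $\varepsilon/3<27/64$, our argument gives that version for every $\varepsilon\in(0,1)$ under either count.
\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

The proof of \citet{amp2025} excludes cycles longer than two (their Lemma~3.2), bounds the running time of an auxiliary dynamic (Lemma~3.4), and controls the two ways in which that dynamic can depart from SBRD (Lemmas~3.5 and~3.6). Lemma~\ref{lem:paths} replaces all four. We need no auxiliary dynamic, because we never condition on the history of play. We need no estimate for long cycles, for returns to old actions or for a meeting of the two paths, because none of these occurs on the trajectories that we count.

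\paragraph{Assumptions and Limitations}
The hypotheses are those of the original theorem. The restriction to two players enters through~\eqref{eq:orbits}: with more players, a best response depends on several actions, and the dynamic does not split into orbits of a map on actions. We therefore prove nothing about the games with three or more players, or with imperfectly correlated payoffs, that \citet{amp2025} study by simulation.

\paragraph{Summary}
Two-player SBRD typically follows two disjoint greedy paths, whose lengths are asymptotically independent. One integral and one count show that it quickly reaches a two-cycle.

\newpage
\appendix

\section{Theoretical Appendix}\label{app:theory}

\subsection{Proof of Lemma~\ref{lem:paths}}\label{app:lemma}

\begin{proof}
Condition on the successive edge weights $x_1,\dots,x_i$ and $y_1,\dots,y_j$ of the two paths, and suppose that both sequences are increasing. For a vertex $v$ on one of the paths, let $h(v)$ be the largest weight of a path edge at $v$. Along the first path, $h$ takes the values $x_1,\dots,x_i,x_i$, and along the second it takes the values $y_1,\dots,y_j,y_j$. Put $h(v)=1$ for all other vertices.

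Suppose that every edge $uv$ belonging to neither path has weight below $h(u)h(v)$, and hence below both $h(u)$ and $h(v)$. Then the heaviest edge at each path vertex is its heaviest path edge, so both paths are greedy. The remaining weights are independent and uniform, and each path vertex meets at most $m-1$ of the remaining edges. This event therefore has conditional probability
\[
\prod_{uv\text{ in neither path}}h(u)h(v)\;\ge\;\prod_v h(v)^{m-1}
\;\ge\;(x_1\cdots x_i)^{m-1}x_i^m\cdot(y_1\cdots y_j)^{m-1}y_j^m\,.
\]
It remains to integrate over increasing $x$ and increasing $y$. The integral factorises, and the substitution $z_r=x_r^m$ gives
\[
\int_{0<x_1<\dots<x_i<1}(x_1\cdots x_i)^{m-1}x_i^m\,dx
=\frac1{m^i}\int_{0<z_1<\dots<z_i<1}z_i\,dz
=\frac1{m^i}\int_0^1\frac{s^{i}}{(i-1)!}\,ds
=\frac{p_i}{m^i}\,.
\]
In the same way, the integral over $y$ equals $p_j/m^j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

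\begin{proof}
Let $E_{ij}$ be the event that there are vertex-disjoint greedy paths of lengths $i$ and $j$ starting at $a^0$ and $b^0$ respectively. On this event, for $t=\max(i,j)-1$, each of $\beta^t(a^0)$ and $\beta^t(b^0)$ is one of the last two vertices of its path, and so is fixed by $\beta^2$. By~\eqref{eq:orbits}, the profiles at times $t$ and $t+2$ agree. The profile at time $t+1$ is different, because it consists of the other two of these four vertices. Hence $\tau<\max(i,j)$ on $E_{ij}$.

Now let $i,j\le k\le m$. Paths of these lengths from $a^0$ and $b^0$ start on opposite sides of the graph, so together they contain at most $k+1$ actions of each player. If we build a vertex-disjoint pair by choosing its $i+j$ non-initial vertices one at a time, we thus have at least $m-k$ options at each choice. At most one such pair is greedy, since a greedy path from $v$ lists the distinct terms of $v,\beta(v),\beta^2(v),\dots$ in order. Lemma~\ref{lem:paths} therefore gives
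\begin{equation}\label{eq:Eij}
\PP(E_{ij})\;\ge\;\Bigl(1-\frac km\Bigr)^{i+j}p_ip_j\,.
\end{equation}
The events $E_{ij}$ are disjoint for the same reason, and $p_1+\dots+p_k=1-1/(k+1)!$. Summing~\eqref{eq:Eij} over $i,j\le k$ proves~\eqref{eq:main}.

Finally, given $\varepsilon$, take $k=\lfloor\log\varepsilon/\log(3/4)\rfloor+1$. Then $(3/4)^k<\varepsilon$, and $\tau<k$ means that $\tau\le\log\varepsilon/\log(3/4)$. As $m\to\infty$, the right-hand side of~\eqref{eq:main} tends to
\[
\Bigl(1-\frac1{(k+1)!}\Bigr)^2\;\ge\;1-\Bigl(\frac34\Bigr)^k\;>\;1-\varepsilon\,.
\]
The first inequality is an equality for $k=1$, and for $k\ge2$ it follows from $2/(k+1)!\le3^{1-k}\le(3/4)^k$. So $\PP(\tau<k)\ge1-\varepsilon$ for all large $m$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:law}}

\begin{proof}
On $E_{ij}$ we have $\tau=\max(i,j)-1$ exactly. Indeed, if $(v_0,v_1,\dots)$ is a longest one of the two paths and $t\le\max(i,j)-2$, then $v_t$ is played at time $t$ but not at time $t+2$.

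Apply~\eqref{eq:Eij} with $\max(i,j)$ in place of $k$. By Bernoulli's inequality,
\[
\PP(E_{ij})\;\ge\;p_ip_j-\frac{(i+j)^2}{m}\,p_ip_j\,.
\]
This also holds when $\max(i,j)>m$, as the right-hand side is then negative. From $\sum_{r\ge i}p_r=1/i!$ we obtain $\sum_ip_i=1$, $\sum_iip_i=e-1$ and $\sum_ii^2p_i=\sum_{i\ge1}(2i-1)/i!=e+1$. Hence
\[
\sum_{i,j\ge1}(i+j)^2p_ip_j=2(e+1)+2(e-1)^2<14\,.
\]
Write $q=(1-1/(k+1)!)^2$. Summing over the pairs with $\max(i,j)\le k$ gives $\PP(\tau<k)\ge q-14/m$, and summing over the other pairs gives $\PP(\tau\ge k)\ge1-q-14/m$. This proves the first claim. Summing over all pairs gives $\PP(\tau=\infty)\le14/m$, which proves the second, since $\tau=\infty$ whenever SBRD converges to a NE.
\end{proof}

\subsection{Proof of Remark~\ref{rem:clock}}

\begin{proof}
Let $T=\lfloor\log\varepsilon/\log(3/4)\rfloor$, so that $(3/4)^{T+1}<\varepsilon\le(3/4)^T$. If $\varepsilon\le27/64$, then $T\ge3$, and~\eqref{eq:main} with $k=T-1$ gives
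\[
\limsup_{m\to\infty}\PP(\tau+2>T)\;\le\;1-\Bigl(1-\frac1{T!}\Bigr)^2\;\le\;\Bigl(\frac34\Bigr)^{T+1}<\varepsilon\,.
\]
The middle inequality reads $11/36\le81/256$ for $T=3$, and follows from $2/T!\le(3/4)^{T+1}$ for $T\ge4$.

If $\varepsilon>27/64$, then $T\le2$. For $T\le1$ the event $\tau+2\le T$ is impossible. For $T=2$, Corollary~\ref{cor:law} shows that its probability tends to $1/4$, whereas $1-\varepsilon\ge7/16$.
\end{proof}

\end{document}
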